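# DIMENSION-FREE LOCAL CONVERGENCE FOR NONSMOOTH GENERALIZED EQUATIONS: CD-REGULARITY SUFFICES, STRONG METRIC REGULARITY DOES NOT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

By a theorem of Izmailov, CD-regularity of a solution of a generalized equation with a Lipschitzian single-valued part implies strong metric regularity. We show that the assumption has a computational consequence which the conclusion lacks. Near a CD-regular solution with a known condition bound $\kappa$, and for an arbitrary set-valued part, a randomized method gains a digit of accuracy in mean square from $O(\kappa^2)$ exactly solved linearized problems and $O(\kappa^4)$ function and Jacobian evaluations. These counts do not depend on the dimension $n$, and semismoothness is not needed. In contrast, for $\varepsilon\in(0,1)$ and large $n$, every randomized method using values and generalized Jacobians has convergence factor at least $\exp(-n^{-\varepsilon/8})$ per evaluation on some equation whose mapping preserves all distances up to factors $1\pm\varepsilon$.

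**Key words:** generalized equation, CD-regularity, strong metric regularity, generalized Jacobian, randomized method, oracle complexity.

**AMS subject classifications.** 49J52, 49J53, 65K15, 65Y20, 90C33.

## 1 Introduction and the main results

We deal with the generalized equation (GE)

$$\Phi(x)+N(x)\ni 0, \tag{1.1}$$

in which $\Phi:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz-continuous and $N$ is any multifunction from $\mathbb R^n$ to itself. Norms are Euclidean, $B_\delta(x)$ is the closed ball of radius $\delta$ about $x$, and $\partial\Phi(x)$ is Clarke's generalized Jacobian, the convex hull of the B-differential $\partial_B\Phi(x)$. Our starting point is Izmailov's common extension of the theorems of Robinson and Clarke.

**Definition 1.1 ([10])** A solution $\bar x$ of (1.1) is *CD-regular* if, for every $J\in\partial\Phi(\bar x)$ and all $\eta$ near $0$, the GE

$$\Phi(\bar x)+J(x-\bar x)+N(x)\ni\eta \tag{1.2}$$

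has a unique solution $\varphi_J(\eta)$ near $\bar x$, depending Lipschitz-continuously on $\eta$.

**Theorem 1.1 ([10])** *If $\bar x$ is a CD-regular solution of* (1.1)*, then $\Phi+N$ is strongly metrically regular at $\bar x$ for $0$. That is, for $\eta$ near $0$ the GE $\Phi(x)+N(x)\ni\eta$ has a unique solution near $\bar x$, and this solution is Lipschitz-continuous in $\eta$.*

One motivation for this theorem is that strong metric regularity is a standard hypothesis in the analysis of numerical methods [9, Chapter 6]. We ask whether anything of computational value is lost on the way from its assumption to its conclusion. *Does either property, by itself, allow one to compute $\bar x$ at a rate governed only by its own constants?*

Newton's method does not settle this. The local theory for nonsmooth GEs in [11] needs semismoothness, and without it the method can cycle near a CD-regular solution of a scalar equation [14, Example BE.1]. The proof of Theorem 1.1 in [10] uses Brouwer's theorem and gives no iteration. We prove that the answer is positive for CD-regularity and negative for strong metric regularity.

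Let $\bar x$ be CD-regular. By [10, Remark 2.1], there are neighborhoods $O$ of $\bar x$ and $W$ of $0$, and $\ell_0>0$, such that the following holds for every $J\in\partial\Phi(\bar x)$.

**(U)** For each $\eta\in W$, GE (1.2) has exactly one solution $\varphi_J(\eta)$ in $O$, and $\varphi_J$ is $\ell_0$-Lipschitz on $W$.

If $L>0$ is a Lipschitz constant of $\Phi$ near $\bar x$, we call any $\kappa\ge1$ with $\kappa>\ell_0L$ a *condition bound*. Dividing $\Phi$ and $N$ by $L$, we assume that $L=1$, so that $\ell_0<\kappa$.

The method below keeps separate arguments $x$ for $N$ and $y$ for $\Phi$. For a triple $(x,\nu,y)$ with $\nu\in N(x)$, set

$$r=\Phi(y)+\nu,\qquad \mu=\big(\|r\|^2+\|y-x\|^2\big)^{1/2}. \tag{1.3}$$

If $\mu=0$, then $x$ solves (1.1), and the triple is no longer changed.

**Algorithm 1.1** Let $\tau=1/(100\kappa^2)$ and $M=\lceil512\kappa^2\rceil$. An iteration from $(x,\nu,y)$ with $\mu>0$ consists of three steps.

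1. Set $h=2\kappa\tau\mu/M$, $\gamma=h/(\mu\sqrt{2M})$, $u^1=y$ and $p^1=0$. For $i=1,\dots,M$, draw $s_i\in[0,1]$ and $\omega^i\in B_{\tau\mu/16}(0)$ uniformly and independently, and compute
$$J_i=\Phi'(u^i+s_ip^i+\omega^i),\qquad g^i=J_i^{\rm T}r+y-x,$$
$$u^{i+1}=u^i+p^i,\qquad p^{i+1}=P_h(p^i-\gamma g^i),$$
where $P_h$ is the projection onto $B_h(0)$. Set $y^+=u^{M+1}$ and $J=(J_1+\dots+J_M)/M$.

2. Find the solution $x^+$ closest to $x$ of the linearized GE
$$\tau r-\nu+J(x^+-x)+N(x^+)\ni0, \tag{1.4}$$
and set $\nu^+=\nu-\tau r-J(x^+-x)$.

3. Pass to $(x^+,\nu^+,y^+)$ if this decreases $\mu$. Otherwise keep $(x,\nu,y)$.

**Theorem 1.2 (upper estimate)** *Let $\bar x$ be a CD-regular solution of* (1.1)*, with $L=1$ and a condition bound $\kappa$.*

*Then there exists $\delta>0$ with the following property. If $x^0=y^0\in B_\delta(\bar x)$, $\nu^0\in N(x^0)$ and $\|\Phi(x^0)+\nu^0\|\le\delta/(5\kappa^2)$, then Algorithm* 1.1 *is almost surely well defined, and after $k$ iterations*

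$$\mathbb E\,\mu_k^2\le\Big(1-\frac1{400\kappa^2}\Big)^k\mu_0^2,\qquad \|\Phi(x^k)+\nu^k\|\le\sqrt2\,\mu_k,\qquad\|x^k-\bar x\|\le\sqrt2\,\kappa\mu_k. \tag{1.5}$$

An iteration costs one linearized GE and at most $514\kappa^2$ evaluations of $\Phi$ or $\Phi'$. By (1.5) and the Borel–Cantelli lemma, the root convergence factor per evaluation is almost surely at most $\exp(-c\kappa^{-4})$, where $c=1/(800\cdot514)$. The radius $\delta$ depends on the problem, but this factor depends on $\kappa$ only.

For the negative answer it is enough to consider equations, that is, $N(\cdot)\equiv\{0\}$. By a *method* we mean any measurable rule which chooses $x^{k+1}$ from a random seed, the starting point $x^0$, and the answers received at $x^0,\dots,x^k$. The answer at $x$ consists of $\Phi(x)$, the whole set $\partial\Phi(x)$, and $\Phi'(x)$ if it exists.

**Theorem 1.3 (lower estimate)** *For every $\varepsilon\in(0,1)$ there exists $n_0$ such that the following holds for all $n\ge n_0$ and every method. There is a mapping $\Phi$ of $\mathbb R^n$ onto itself with*

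$$(1-\varepsilon)\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le(1+\varepsilon)\|x-x'\|\quad\forall\,x,x'\in\mathbb R^n, \tag{1.6}$$

*such that every neighborhood of its zero $\bar x$ contains a starting point for which, almost surely,*

$$\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k}\ge\exp\big(-n^{-\varepsilon/8}\big). \tag{1.7}$$

These equations are strongly metrically regular on the whole space, with constants as close to $1$ as desired. Nevertheless, a digit of accuracy costs at least $n^{\varepsilon/8}$ evaluations in the long run. Moreover, (1.6) gives $\|J^{-1}\|\le1/(1-\varepsilon)$ for all $J\in\partial_B\Phi(\bar x)$. Hence the convex hull cannot be dropped from the definition of the condition bound, whatever method is used.

The closest earlier algorithms are the dimension-free randomized methods for finding Goldstein stationary points of Lipschitz functions [20, 7, 6]. For equations, they can be applied to $\|\Phi(\cdot)\|$, and we claim no novelty for that special case of Theorem 1.2. For a GE, however, the residual need not be finite or continuous in $x$, and CD-regularity allows no convexification of $N$. The new point is that (1.3) permits all the sampling to be done on $\Phi$, while $N$ enters only through (1.4). Doubling the variables is a familiar device in subdifferential calculus [2]. Step 1 adapts the scheme of Cutkosky, Mehta and Orabona [6], which is built on online gradient descent [21]. The Banach space extension of Theorem 1.1 in [4] concerns existence and stability of solutions rather than their cost.

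Known lower bounds for nonsmooth problems concern approximate stationarity, for deterministic [13, 8, 15] and for randomized methods [16]. For smooth systems, lower bounds for Gauss–Newton-type methods under a span condition are given in [19]. A dimension-free upper bound for uniformly nondegenerate optimization problems is obtained in [18]. Theorem 1.3 allows randomization, has no span condition, and concerns equations that are almost perfectly conditioned. Its proof draws on the stagnation of Krylov methods on a cyclic shift [17], on slowly varying rotations in the spirit of John [12], and on random frames concealed by thresholds, as in [3].

Sections 2 and 3 contain the proofs of Theorems 1.2 and 1.3. Section 4 shows that sampling is unnecessary when the generalized Jacobian is known. We do not claim that the exponents of $\kappa$ or $n$ are optimal.

## 2 Proof of the upper estimate

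We begin with two deterministic observations.

**Remark 2.1** Property (U) extends to nearby matrices. Set $\theta=1/\ell_0-1/\kappa>0$ and

$$K=\{J\mid \|J\|\le1,\ \operatorname{dist}(J,\partial\Phi(\bar x))\le\theta\}.$$

This set is convex. Using upper semicontinuity of $\partial\Phi$ [5, Proposition 2.6.2], choose $\delta>0$ so that $\Phi$ is $1$-Lipschitz on $B_{2\delta}(\bar x)$, $\partial\Phi(x)\subset K$ for $x\in B_\delta(\bar x)$, $B_\delta(\bar x)\subset O$, and $B_{\delta/\ell_0}(0)\subset W$.

Let $J=J'+E\in K$, where $J'\in\partial\Phi(\bar x)$ and $\|E\|\le\theta$, and let $\|\eta\|\le\delta/\kappa$. The solutions of (1.2) in $B_\delta(\bar x)$ are the fixed points of

$$x\mapsto\varphi_{J'}(\eta-E(x-\bar x)).$$

The argument of $\varphi_{J'}$ has norm at most $\delta/\ell_0$, so this mapping takes $B_\delta(\bar x)$ into itself. It is a contraction with constant $\theta\ell_0<1$. Thus (1.2) has a unique solution $\varphi_J(\eta)\in B_\delta(\bar x)$, and $\varphi_J$ is Lipschitz-continuous on $B_{\delta/\kappa}(0)$ with constant $\ell_0/(1-\theta\ell_0)=\kappa$.

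Call a triple *admissible* if $x\in B_\delta(\bar x)$, $\nu\in N(x)$ and $\mu\le\delta/(5\kappa^2)$. For such a triple,

$$\|\Phi(x)+\nu\|\le\|r\|+\|y-x\|\le\sqrt2\,\mu,\qquad\|x-\bar x\|\le\sqrt2\,\kappa\mu. \tag{2.1}$$

To get the second estimate, use the mean-value theorem [5, Proposition 2.6.5] to write $\Phi(x)-\Ph(\bar x)=J(x-\bar x)$ with $J\in K$. Then $x=\varphi_J(\Phi(x)+\nu)$, while $\bar x=\varphi_J(0)$. In particular, $B_{2\mu}(x)\subset B_\delta(\bar x)$.

Now take any $J\in K$ and put $\eta=\Phi(\bar x)+J(x-\bar x)+\nu$. By (2.1), both $\eta$ and $\eta-\tau r$ have norm at most $5\kappa\mu\le\delta/\kappa$. Therefore $x=\varphi_J(\eta)$, the point $x^+=\varphi_J(\eta-\tau r)\in B_\delta(\bar x)$ solves (1.4), and

$$\|x^+-x\|\le\kappa\tau\mu. \tag{2.2}$$

All other solutions of (1.4) lie outside $B_\delta(\bar x)$, so $x^+$ is the one closest to $x$. Also, $\nu^+\in N(x^+)$.

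**Remark 2.2** Let $(x,\nu,y)$ be admissible, let $J\in K$, and let $x^+$, $\nu^+$ be given by Step 2. Let $y^+$ be any point with $\|y^+-y\|\le2\kappa\tau\mu$, and set

$$g=J^{\rm T}r+y-x,\qquad \Delta=\langle r,\Phi(y^+)-\Phi(y)\rangle+\langle y-x,y^+-y\rangle.$$

Then the value $\mu^+$ of (1.3) at $(x^+,\nu^+,y^+)$ satisfies

$$(\mu^+)^2\le\Big(1-\frac{3\tau}4\Big)\mu^2+2\big(\Delta+2\kappa\tau\mu\|g\|\big). \tag{2.3}$$

To see this, put $d=x^+-x$. By (2.2), $\|\nu^+-\nu\|=\|\tau r+Jd\|\le2\kappa\tau\mu$. Hence $r$ changes by at most $4\kappa\tau\mu$, and $y-x$ changes by at most $3\kappa\tau\mu$. Expanding the squares in (1.3), we get

$$(\mu^+)^2\le\mu^2+2\Delta+2\big(\langle r,\nu^+-\nu\rangle-\langle y-x,d\rangle\big)+25\kappa^2\tau^2\mu^2.$$

The expression in parentheses equals $-\tau\|r\|^2-\langle g,d\rangle$, and $25\kappa^2\tau^2=\tau/4$. Using (2.2) and $\kappa\ge1$, we obtain

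$$(\mu^+)^2\le\Big(1+\frac\tau4\Big)\mu^2+2\big(\Delta+2\kappa\tau\mu\|g\|\big)-2\tau\big(\|r\|^2+\mu\|g\|\big).$$

Finally, $\|y-x\|\le\|r\|+\|g\|$, which gives $\mu\le\sqrt2\,\|r\|+\|g\|$. Consequently,

$$\|r\|^2+\mu\|g\|\ge\|r\|^2+\mu^2-\sqrt2\,\mu\|r\|\ge\mu^2/2,$$

and (2.3) follows.

We now prove Theorem 1.2. Fix an admissible triple with $\mu>0$ and consider one iteration.

Since $\|p^i\|\le h$, we have $\|u^i-y\|\le Mh=2\kappa\tau\mu$. Thus all sampled points lie in $B_{2\mu}(x)\subset B_\delta(\bar x)$. Each has a density conditionally on the earlier draws. By Rademacher's theorem, $J_i$ exists almost surely, and it belongs to $K$. Hence $J\in K$, and both remarks apply, with $g=(g^1+\dots+g^M)/M$.

Observe that $\|g^i\|\le\sqrt2\,\mu$. For any $p\in B_h(0)$, nonexpansiveness of $P_h$ yields

$$\|p^{i+1}-p\|^2\le\|p^i-p\|^2-2\gamma\langle g^i,p^i-p\rangle+2\gamma^2\mu^2.$$

Sum over $i$ and take $p=-hg/\|g\|$, or $p=0$ if $g=0$. Since $\sqrt{2/M}\le1/(16\kappa)$, this gives

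$$\sum_{i=1}^M\langle g^i,p^i\rangle\le-Mh\|g\|+h\mu\sqrt{2M}\le-2\kappa\tau\mu\|g\|+\frac{\tau\mu^2}8. \tag{2.4}$$

Let $\widetilde\Phi(u)$ be the mean of $\Phi$ over $B_{\tau\mu/16}(u)$. Near the segments $[u^i,u^{i+1}]$ this mapping is continuously differentiable, its derivative is the corresponding mean of $\Phi'$, and $\|\widetilde\Phi-\Phi\|\le\tau\mu/16$. The vectors $u^i$ and $p^i$ are determined before the $i$th draw. Hence the conditional expectation of $J_ip^i$ is

$$\int_0^1\widetilde\Phi'(u^i+sp^i)p^i\,ds=\widetilde\Phi(u^{i+1})-\widetilde\Phi(u^i).$$

These differences telescope, so

$$\mathbb E\sum_{i=1}^M\langle g^i,p^i\rangle=\mathbb E\big(\langle r,\widetilde\Phi(y^+)-\widetilde\Phi(y)\rangle+\langle y-x,y^+-y\rangle\big)\ge\mathbb E\,\Delta-\frac{\tau\mu^2}8.$$

Together with (2.4), this shows that $\mathbb E(\Delta+2\kappa\tau\mu\|g\|)\le\tau\mu^2/4$. By (2.3),

$$\mathbb E(\mu^+)^2\le\Big(1-\frac\tau4\Big)\mu^2=\Big(1-\frac1{400\kappa^2}\Big)\mu^2.$$

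After Step 3 the value of (1.3) is $\min\{\mu,\mu^+\}$, and the triple is again admissible. The initial triple is admissible by assumption. Induction and (2.1) now give (1.5), and Theorem 1.2 is proved.

## 3 Proof of the lower estimate

We first construct a mapping that reveals a hidden orthonormal frame one vector at a time. We then nest independent copies of it at decreasing scales. The notation of this section is independent of that of Section 2.

Set

$$\alpha=\frac\varepsilon6,\qquad T=\lceil n^{\varepsilon/7}\rceil,\qquad\sigma=\frac1{200},\qquad\beta^2=\frac\sigma T\,(400T)^{-1/\alpha}.$$

For fixed $\varepsilon$ we have $\beta^{-2}=O(n^{(6+\varepsilon)/7})$, and this exponent is less than $1$. Hence, for all large $n$,

$$2\le T\le\frac n2,\qquad2T^2\exp(-n\beta^2)\le\frac12,\qquad\frac{\beta^2}{64}\ge\frac1n,\qquad\frac{\ln n}{T-1}\le n^{-\varepsilon/8}. \tag{3.1}$$

Fix a unit vector $e$. A *frame* is an orthonormal system $v^1,\dots,v^T$ with $v^1=e$. Given a frame and $x\in\mathbb R^n$, put $\rho=1+\|x\|^2$ and, for $t=1,\dots,T$,

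$$\xi_t=\langle x,v^t\rangle,\qquad z_t=\max\{|\xi_t|/\rho-\beta,\,0\},\qquad S_t=T\beta^2+\sum_{s=t}^Tz_s^2,$$

$$u_t=\frac\alpha2\ln\frac{\min\{S_t,\sigma\}}{T\beta^2},\qquad a_t=\frac1{\cosh u_t},\qquad b_t=\tanh u_t.$$

Then $u_t\ge0$ and $a_t^2+b_t^2=1$. Since $|\xi_s|\le\rho(z_s+\beta)$, we also have

$$\sum_{s=t}^T\xi_s^2\le2\rho^2S_t. \tag{3.2}$$

Starting from $c_T=\xi_T$, define, for $t=T-1,\dots,1$,

$$c_t=a_t\xi_t+b_tc_{t+1},\qquad f_{t+1}=-b_t\xi_t+a_tc_{t+1}, \tag{3.3}$$

and set $f_1=c_1$. Let $F(x)$ be obtained from $x$ by replacing each coordinate $\xi_t$ with $f_t$, leaving the component orthogonal to the frame unchanged.

Each step in (3.3) is a plane rotation. Therefore $F(x)=Q(x)x$, where $Q(x)$ is an orthogonal matrix depending locally Lipschitz-continuously on $x$, and

$$\sum_{s=t+1}^Tf_s^2\le\sum_{s=t}^T\xi_s^2. \tag{3.4}$$

If $\|x\|\ge1/\beta$, then all $z_t$ and $u_t$ vanish, and $F(x)=x$.

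The following remarks give an auxiliary inequality and three properties of $F$.

**Remark 3.1** We need a Hardy-type inequality. Let $w_t\ge0$ satisfy $\sum_{s=t}^Tw_s\le S_t$ for all $t$. Then, for every $h\in\mathbb R^T$,

$$\sum_{t=1}^Tw_t\Big(\frac1{S_t}\sum_{s=t}^Tz_s|h_s|\Big)^2\le4\|h\|^2. \tag{3.5}$$

Equip $\{1,\dots,T+1\}$ with the masses $z_1^2,\dots,z_T^2,T\beta^2$. Define $\psi(t)=|h_t|/z_t$ if $t\le T$ and $z_t>0$, and $\psi(t)=0$ otherwise. The expression in parentheses in (3.5) is the mean of $\psi$ over $\{t,\dots,T+1\}$. Let $m_t$ be the largest of the first $t$ of these means, with $m_0=0$ and $m_{T+1}=m_T$.

Since $m_t$ is nondecreasing, summation by parts bounds the left-hand side of (3.5) by

$$\sum_{t=1}^T(m_t^2-m_{t-1}^2)S_t=\|m\|_{L^2}^2.$$

The function $m$ is dominated by the martingale maximal function of $\psi$ for the partitions $\{1\},\dots,\{t-1\},\{t,\dots,T+1\}$. Doob's inequality gives $\|m\|_{L^2}\le2\|\psi\|_{L^2}\le2\|h\|$, proving (3.5).

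**Remark 3.2** The mapping $F$ is a homeomorphism of $\mathbb R^n$ satisfying (1.6).

Take a point $x$ at which all $z_t$ and $u_t$ are differentiable; almost every point is of this kind. Let a dot denote the derivative in a direction $d$. The Jacobian of $x\mapsto x/\rho$ has norm at most $1/\rho$. Hence

$$\|\dot z\|\le\frac{\|d\|}\rho,\qquad|\dot u_t|\le\frac\alpha{S_t}\sum_{s=t}^Tz_s|\dot z_s|. \tag{3.6}$$

We have $\dot a_t=-a_tb_t\dot u_t$, $\dot b_t=a_t^2\dot u_t$, and $a_tc_t=\xi_t+b_tf_{t+1}$. With these identities, differentiation of (3.3) gives

$$\dot c_t=a_t(\dot\xi_t+\dot u_tf_{t+1})+b_t\dot c_{t+1},$$
$$\dot f_{t+1}+\dot u_t\xi_t=-b_t(\dot\xi_t+\dot u_tf_{t+1})+a_t\dot c_{t+1}.$$

This is the recursion (3.3) again, with modified inputs and outputs. It follows that

$$F'(x)d=Q(x)\Big(d+\sum_{t<T}\dot u_tf_{t+1}v^t\Big)-\sum_{t<T}\dot u_t\xi_tv^{t+1}. \tag{3.7}$$

By (3.2) and (3.4), Remark 3.1 applies both with $w_t=f_{t+1}^2/(2\rho^2)$ and with $w_t=\xi_t^2/(2\rho^2)$ for $t<T$, where $w_T=0$. Taking $h=\dot z$ and using (3.6), we see that each sum in (3.7) has norm at most $\sqrt8\,\alpha\|d\|$. Since $2\sqrt8\,\alpha<\varepsilon$, we conclude that $\|F'(x)-Q(x)\|\le\varepsilon$ almost everywhere.

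In particular, $F$ is $(1+\varepsilon)$-Lipschitz. By continuity of $Q$, near any point $x$ the mapping $F$ differs from the linear isometry $Q(x)$ by a mapping with Lipschitz constant less than $1$. Thus $F$ is a locally bi-Lipschitz local homeomorphism. It is proper because $\|F(x)\|=\|x\|$. Hence it is a covering of $\mathbb R^n$, and so a homeomorphism. The derivative of $F^{-1}$ has norm at most $1/(1-\varepsilon)$ almost everywhere, which gives the left inequality in (1.6).

**Remark 3.3** Let $q=F^{-1}(e)$. Then $F$ coincides with a linear isometry on $B_{1/2}(q)$, and $S_T>\sigma$ throughout this ball.

Suppose that $S_T\le\sigma$ at a point $x$, and let $t_0$ be the first index with $S_{t_0}\le\sigma$. For $t<t_0$,

$$a_t\le2\exp(-u_t)=2(T\beta^2/\sigma)^{\alpha/2}=\frac1{10\sqrt T}.$$

By (3.3), $f_1=\sum_t\pi_t\xi_t$, where $\sum_t\pi_t^2=1$ and $\pi_t=b_1\cdots b_{t-1}a_t$ for $t<T$. Splitting this sum at $t_0$ and using (3.2), we get

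$$|f_1|\le\frac{\|x\|}{10}+\rho\sqrt{2\sigma}\le\frac{3\rho}{20}.$$

Hence $\|F(x)-e\|^2=\rho-2f_1\ge7/10$.

Consequently, $S_T>\sigma$ on $F^{-1}(B_{1/2}(e))$. On this set all $S_t$ exceed $\sigma$, so $Q(x)$ is a constant matrix $\bar Q$. Thus $F^{-1}=\bar Q^{\rm T}$ on $B_{1/2}(e)$, and the set in question is $B_{1/2}(q)$.

**Remark 3.4** Let $1\le s<T$, and suppose that

$$|\langle x,v^t\rangle|<\beta(1+\|x\|^2)\quad\forall\,t>s. \tag{3.8}$$

Near $x$ we then have $z_t=u_t=0$ for $t>s$, so the corresponding rotations are identities. Hence $F$ coincides near $x$ with the mapping $F^{(s)}$ defined by the same formulas with $z_t$ set to zero for $t>s$. The mapping $F^{(s)}$ depends only on $v^1,\dots,v^{s+1}$. Also, $S_T=T\beta^2<\sigma$, so $x\notin B_{1/2}(q)$ by Remark 3.3.

We turn to the proof of Theorem 1.3. Choose frames $V_0,V_1,\dots$ independently and uniformly, and let $F_j$ and $q^j$ correspond to $V_j$. Set

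$$\lambda=\beta/8,\qquad\bar x^0=0,\qquad\bar x^{j+1}=\bar x^j+\lambda^j(q^j-e),\qquad\mathcal B_j=B_{2\lambda^j/\beta}(\bar x^j),$$

$$\zeta_j(x)=e+\lambda^{-j}(x-\bar x^j),\qquad G_j(x)=\bar x^j+\lambda^j\big(F_j(\zeta_j(x))-e\big).$$

Each $G_j$ is a homeomorphism satisfying (1.6). It is the identity outside the interior of $\mathcal B_j$, and so it maps $\mathcal B_j$ onto itself. It sends $\bar x^{j+1}$ to $\bar x^j$ and is an affine isometry on $B_{\lambda^j/2}(\bar x^{j+1})$. This last ball contains $\mathcal B_{j+1}$, whose radius is $\lambda^j/4$. Since $\|q^j\|=1$, we also have $\mathcal B_{j+1}\subset\mathcal B_j$.

Let $\Phi_0$ be the identity and $\Phi_{j+1}=\Phi_j\circ G_j$. By induction, $\Phi_j$ is an affine isometry on $\mathcal B_j$, and $\Phi_j(\bar x^j)=0$.

Every $\Phi_j$ satisfies (1.6). Indeed, $\Phi_{j+1}$ equals $\Phi_j$ outside the interior of $\mathcal B_j$, and on $\mathcal B_j$ it is $G_j$ followed by an isometry. Splitting a segment at the boundary of $\mathcal B_j$ proves the right inequality in (1.6) by induction. The same argument for the inverse mappings and the ball $\Phi_j(\mathcal B_j)$ proves the left one.

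Since $\|\Phi_{j+1}-\Phi_j\|\le4\lambda^j/\beta$, the mappings $\Phi_j$ converge uniformly to some $\Phi$ satisfying (1.6). Its range is closed, and it is open by invariance of domain, so $\Phi$ is onto. Its zero $\bar x$ is the common point of the balls $\mathcal B_j$. Moreover, $\Phi=\Phi_j\circ G_j$ outside $\mathcal B_{j+1}$. Remark 3.4 therefore has the following consequence.

**(A)** If $\zeta_j(x)$ satisfies (3.8) for the frame $V_j$ and an index $s$, then $\|x-\bar x\|\ge\lambda^j/4$. Moreover, near $x$ the mapping $\Phi$ equals $\Phi_j\circ G_j$ with $F_j$ replaced by $F_j^{(s)}$.

Fix $j_0$ and run the given method from $x^0=\bar x^{j_0}$. We divide the run into stages. Put $k_{j_0}=0$. Given $k_j$, examine the points

$$x^{k_j+s-1},\qquad s=1,\dots,T-1.$$

Call the $s$th of them *exceptional* if its image under $\zeta_j$ violates (3.8) for $V_j$ and $s$. Let $k_{j+1}$ be the index of the first exceptional point, or $k_j+T-1$ if there is none. By (A),

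$$\|x^k-\bar x\|\ge\lambda^j/4\qquad\text{for }k_j\le k<k_{j+1}. \tag{3.9}$$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the seed and $V_0,\dots,V_{j-1}$. By (A) and induction, $k_j$, the points $x^0,\dots,x^{k_j}$, and the answers at the points preceding $x^{k_j}$ are $\mathcal F_j$-measurable. We claim that

$$\mathbb P(k_{j+1}-k_j=T-1\mid\mathcal F_j)\ge1/2. \tag{3.10}$$

Consider an auxiliary run in which the $s$th query of stage $j$ is always answered using $\Phi_j\circ G_j$ with $F_j$ replaced by $F_j^{(s)}$. If the method is undefined for the resulting answers, let it choose the point $0$. By (A), the auxiliary and actual runs have the same points up to and including the first exceptional one.

Conditionally on $\mathcal F_j$, the $s$th auxiliary point depends only on the vectors $v^1,\dots,v^s$ of $V_j$. Given these, each $v^t$ with $t>s$ is uniform on the unit sphere of a space of dimension $n-s\ge n/2$.

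For $v$ uniform on the unit sphere of $\mathbb R^m$, $\|w\|\le1$ and $\vartheta>0$, the spherical cap estimate [1, Lemma 2.2] gives

$$\mathbb P(|\langle w,v\rangle|\ge\vartheta)\le2\exp(-m\vartheta^2/2).$$

Since $\|\zeta\|/(1+\|\zeta\|^2)\le1/2$ for all $\zeta$, each inequality in (3.8) fails with probability at most $2\exp(-n\beta^2)$. There are fewer than $T^2$ pairs $(s,t)$, so (3.1) yields (3.10).

Apply the strong law of large numbers for bounded martingale differences to the indicators of the events in (3.10). It gives $\liminf_jk_j/j\ge(T-1)/2$ almost surely. In particular, $k_j\to\infty$. From (3.9) and (3.1) we obtain, almost surely,

$$\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k}\ge\lambda^{2/(T-1)}\ge\exp\Big(-\frac{\ln n}{T-1}\Big)\ge\exp\big(-n^{-\varepsilon/8}\big).$$

There are only countably many choices of $j_0$. By Fubini's theorem, we can fix the frames so that (1.7) holds for every $j_0$ and almost every seed. Since $\bar x^{j_0}\to\bar x$, Theorem 1.3 is proved.

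## 4 The case of a known generalized Jacobian

If $\partial\Phi(\bar x)$, or a suitable outer estimate of it, is available, then Step 1 can be carried out without derivatives or randomization. The number of evaluations per digit drops to $O(\kappa^2)$.

Let $D$ be a compact convex set of matrices of norm at most $1$. Replace Step 1 of Algorithm 1.1 by the following.

1′. Choose $J\in D$ minimizing the norm of $g=J^{\rm T}r+y-x$. Set $y^+=y-2\kappa\tau\mu\,g/\|g\|$, or $y^+=y$ if $g=0$.

**Theorem 4.1** *Let $\Phi$ be $1$-Lipschitz near a solution $\bar x$ of* (1.1)*. Suppose that $\partial\Phi(\bar x)\subset D$, that* (U) *holds for all $J\in D$ with common $O$, $W$ and $\ell_0$, and that $\kappa\ge1$ and $\kappa>\ell_0$.*

*Then there exists $\delta>0$ such that, for starting triples as in Theorem* 1.2*, the modified algorithm is well defined and*

$$\mu_k^2\le\Big(1-\frac1{200\kappa^2}\Big)^k\mu_0^2,\qquad\|x^k-\bar x\|\le\sqrt2\,\kappa\mu_k.$$

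*Each iteration uses one value of $\Phi$ and one linearized GE.*

For the proof, note that Remarks 2.1 and 2.2 remain valid with $D$ in place of $\partial\Phi(\bar x)$ in the definition of $K$. By the approximation property in [10, Remark 2.2], we may reduce $\delta$ so that for all $y,y^+\in B_\delta(\bar x)$ there is $J'\in\partial\Phi(\bar x)$ with

$$\|\Phi(y^+)-\Phi(y)-J'(y^+-y)\|\le\frac{\|y^+-y\|}{16\kappa}.$$

Put $g'=(J')^{\rm T}r+y-x$. The vector $g$ has least norm in a convex set containing $g'$, so $\langle g',g\rangle\ge\|g\|^2$. Hence

$$\Delta\le\langle g',y^+-y\rangle+\frac{\tau\mu^2}8\le-2\kappa\tau\mu\|g\|+\frac{\tau\mu^2}8.$$

By (2.3), $(\mu^+)^2\le(1-\tau/2)\mu^2$. Thus every step is accepted and admissibility is preserved. The assertion follows by induction and (2.1).
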